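# Randomized Sampling Is Backward Stable for Logistic Regression and Every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to fit a model to a tall data set is to fit it to a few sampled rows. For logistic regression we show that, contrary to a published claim, the full-data estimated probabilities cannot in general be approximated from $o(n)$ labels. We then prove that a *backward* guarantee holds on every data set. Sample $s$ rows in expectation, multiply their weights by independent exponential variables, and solve. With probability $1-\delta$, the result is the exact solution of the full problem with row weights perturbed by at most $(6d+2\ln(1/\delta))/s$ in squared Hellinger distance. This holds for every sum of convex functions of $d$ variables, with no assumption of smoothness, boundedness or conditioning. The rate $d/s$ is optimal, and without the random multipliers the statement fails already for $d=2$. The proof rests on a nonlinear analogue of the fact that leverage scores sum to $d$.

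## 1 Introduction

Logistic regression fits probabilities to binary labels. Given $X\in\mathbb R^{n\times d}$ of rank $d$ and $y\in\{0,1\}^n$, it sets $p_i(\beta)=\sigma(X_{i*}\beta)$, where $\sigma(u)=1/(1+e^{-u})$, and minimizes the sum of the losses
$$f_i(\beta)=\ln\big(1+e^{X_{i*}\beta}\big)-y_iX_{i*}\beta .\tag{1}$$
The estimated probabilities $p^*=p(\beta^*)$ of the maximum likelihood estimator (MLE) satisfy
$$X^{\mathsf T}(y-p^*)=0.\tag{2}$$

When $n\gg d$, one would like to read only a few labels. Chowdhury and Ramuhalli [1] stated that the MLE $\hat\beta$ of $O(d/\varepsilon^2)$ rows, sampled by leverage scores, satisfies
$$\|p(\hat\beta)-p^*\|_2\le\varepsilon\|y-p^*\|_2 .\tag{3}$$
The attraction of this statement is that the sample size depends only on $d$ and $\varepsilon$.

Their proof has two gaps, both in their Lemma 5. With $U$ an orthonormal basis for the columns of $X$, it takes $\min_{z\ne0}\|U^{\mathsf T}z\|_2/\|z\|_2$ to be one, whereas this minimum is zero for $n>d$. It also applies a bound proved for a fixed vector to a vector that depends on the sample. Proposition 10 below shows that no algorithm achieves (3) in general with $o(n)$ labels. Two questions remain. *Does the sampled solution satisfy some guarantee on every data set with $O(d/\varepsilon^2)$ rows? And what determines the sample size that a given data set needs for (3)?*

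### 1.1 Our Contribution

In numerical linear algebra, an algorithm for an ill-conditioned problem is judged by its backward error: how far the input must move for the output to become exact. We apply this idea to sampling.

Let $f_0,f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex. The term $f_0$ is never sampled. We take it to be strongly convex so that minimizers exist and are unique. An arbitrarily small ridge suffices, and its size does not enter the main theorem. For weights $w\in[0,\infty)^n$ put
$$F_w=f_0+\sum_{i=1}^n w_if_i,\qquad \beta_w=\operatorname{argmin}F_w .$$
The full problem is $F=F_{\mathbf 1}$. Given sampling probabilities $\pi_i>0$, define
$$h(w)=\sum_{i=1}^n\pi_i(\sqrt{w_i}-1)^2,\qquad \rho(\beta)=\inf\{h(w):\beta\text{ minimizes }F_w\}.\tag{4}$$
Thus $h$ is a squared Hellinger distance, and $\rho(\beta)$ is the squared backward error of $\beta$. Our results are as follows.

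- **A guarantee for every convex problem.** A sample of size $O((d+\ln(1/\delta))/\varepsilon^2)$ with exponential multipliers gives $\rho(\hat\beta)\le\varepsilon^2$ with probability $1-\delta$ (Theorem 1). There is no dependence on $n$, $\pi$ or the functions, and no logarithmic factor.
- **Nonlinear leverage scores.** The effects of the individual rows on the law of the solution sum to at most $2d$ (Theorem 2).
- **Logistic regression.** With $O(d\ln d+d/\varepsilon^2)$ labels, the component of $p(\hat\beta)-p^*$ in the column space of $X$ has expected norm at most $\varepsilon\sqrt n$, on every data set (Corollary 3).
- **Other convex losses.** Every bounded statistic of $\hat\beta$ generalizes at rate $\sqrt{d/s}$. For Lipschitz losses, smooth or not, the full objective has a subgradient of that order at $\hat\beta$ itself (Corollary 4).
- **Forward error.** For each data set and each error metric, one quantity determines the required sample size up to a factor $O(d)$ (Corollary 9).

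### 1.2 Prior Work

Coresets for logistic regression need $\Omega(n/\log n)$ rows in the worst case [2]. Positive results therefore depend on a complexity measure $\mu$ of the data [2, 3], the best bound we know being $\tilde O(\mu d/\varepsilon^2)$ [4], or on the strength of a regularizer [5]. Sparsification of more general losses requires growth conditions [6]. The theory of optimal subsampling [7] is asymptotic.

The closest assumption-free results concern constraints rather than sums. The optimum of $s$ sampled convex constraints violates an $O(d/s)$ fraction of all constraints [8, 9], so it is exact once those are deleted. The proofs use the fact that at most $d$ constraints determine the optimum. In a sum, every term typically moves the optimum. Theorem 1 is the counterpart of this sampling lemma for sums, and to our knowledge no such bound was known. Our comparison of two sample sizes follows Clarkson and Shor [10].

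Exponential multipliers come from the Bayesian and weighted likelihood bootstraps [11, 12]. The link between compound Poisson weights and the Hellinger distance is known from large deviations [13]. Generalized empirical likelihood studies quantities similar to $\rho$ and obtains $\chi^2$ limits under regularity conditions [14]. Such limits need not hold uniformly in finite samples: the logistic likelihood ratio can be of order $d\log(n/d)$ [15]. We also borrow the density formula for minimum contrast estimators [16] and the Cauchy–Binet expansion used in volume sampling [17]. Bounding generalization one observation at a time appears in [18].

For Lipschitz convex losses on a bounded domain, the excess *value* of the sample minimizer is well understood [19]. Subgradients behave worse. They converge uniformly under structural assumptions [20], but not in general [21]. See also [22] on finding points with small subgradients.

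### 1.3 Notations

We write $U_{i*}$ for the $i$-th row of $U$ and $\tau_i=\|U_{i*}\|_2^2$ for the leverage scores. For $t\in\mathbb R_+^m$ let $|t|=\sum_kt_k$. The affinity of two probability measures on $\mathbb R^d$ is
$$\mathcal A(P,Q)=\int\sqrt{dP\,dQ}=\inf_\psi\tfrac12\Big(\int\psi\,dP+\int\psi^{-1}dQ\Big),$$
where $\psi$ ranges over continuous functions bounded away from $0$ and $\infty$. By this standard formula, $\mathcal A$ is upper semicontinuous under weak convergence.

We use Prékopa's theorem [23]: the image of a log-concave density under a surjective linear map has a log-concave density.

## 2 Our Approach

### 2.1 Constructing the Sketching Matrix $S$

> **Algorithm 1.** *Input:* probabilities $\pi_i>0$ and an expected sample size $s>0$.
> 1. Draw $N\sim\mathrm{Poisson}(s)$.
> 2. For $k=1,\dots,N$, independently draw $j_k\sim\pi$ and an exponential variable $t_k$ of mean $1/s$.
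> 3. Return $S\in\mathbb R^{N\times n}$ with $S_{kj_k}=\sqrt{t_k/\pi_{j_k}}$ and all other entries zero.

The usual sampling-and-rescaling matrix has $N=s$ and $t_k=1/s$. In our case $S^{\mathsf T}S=\operatorname{diag}(\omega)$, where
$$\omega_i=\pi_i^{-1}\sum_{k:\,j_k=i}t_k .$$
The $\omega_i$ are independent and have mean one.

### 2.2 Main Algorithm

> **Algorithm 2.** Construct $S$ by Algorithm 1 and return $\hat\beta=\operatorname{argmin}F_\omega$.

Only the sampled functions are read.

**Theorem 1.** *For all convex $f_1,\dots,f_n$, all strongly convex $f_0$, all $\pi$ and all $s>0$, the following hold.*

*(i) For $0\le\theta<1$,*
$$\mathbb E\exp\big(\theta s\,\rho(\hat\beta)\big)\le(1-\theta)^{-4d}.$$
*In particular, with probability at least $1-\delta$,*
$$\rho(\hat\beta)\le\frac{6d+2\ln(1/\delta)}{s}.$$

*(ii) The weights $\bar w=\mathbb E[\omega\mid\hat\beta]$ satisfy $\hat\beta=\beta_{\bar w}$ almost surely, and $\mathbb E\,h(\bar w)\le4d/s$.*

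**Remark.** Part (i) bounds the moment generating function of $2s\rho(\hat\beta)$ by that of $\chi^2_{8d}$. If $f_0$ is merely convex, the same proof gives (i) with the expectation restricted to the event that $F_\omega$ has a unique minimizer. This covers the unregularized MLE.

The mechanism behind Theorem 1 is a statement about a fixed list of functions.

**Theorem 2.** *Let $\phi_1,\dots,\phi_m:\mathbb R^d\to\mathbb R$ be convex, and minimize $f_0+\sum_kt_k\phi_k$ with independent standard exponential $t_k$. Let $P_k^-$ be the law of the minimizer when $\phi_k$ is deleted from the list, and $P_k^+$ its law when $\phi_k$ is listed twice. Then*
$$\sum_{k=1}^m\big(1-\mathcal A(P_k^+,P_k^-)\big)\le2d .$$

We next specialize Theorem 1 to logistic regression. Write $\hat p=p(\hat\beta)$, and let
$$R^2=\mathbb E\|y-\hat p\|_2^2,\qquad R_S^2=\mathbb E\|S(y-\hat p)\|_2^2$$
be the discrepancies on the full data and on the sample.

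**Corollary 3.** *Take the losses (1), $f_0=\frac\lambda2\|X\beta\|_2^2$ with any $0<\lambda\le1/s$, and $\pi_i=\frac12(\tau_i/d+1/n)$. For every $X$ and $y$, and every $p^*$ satisfying (2):*

*(a) $|R-R_S|\le\sqrt{8nd/s}$.*

*(b) If $s\ge2d\ln d$, then $\mathbb E\|U^{\mathsf T}(\hat p-p^*)\|_2\le10\sqrt{nd/s}$.*

*(c) $\mathbb E\|U^{\mathsf T}(\hat p-p^*)\|_2\le\sqrt{8d^2/s}\,(R+R_S)+\sqrt{2\lambda n}$.*

The proof is in the Appendix. Parts (b) and (c) also bound a backward error in the labels. Indeed, $\hat\beta$ solves (2) exactly for the response $\tilde y=y-UU^{\mathsf T}(y-\hat p)$, and $\|\tilde y-y\|_2=\|U^{\mathsf T}(\hat p-p^*)\|_2$.

**Corollary 4.** *In the setting of Theorem 1:*

*(a) For any measurable $\psi_i:\mathbb R^d\to[0,1]$,*
$$\Big|\Big(\mathbb E\sum_i\pi_i\psi_i(\hat\beta)\Big)^{1/2}-\Big(\mathbb E\sum_{k\le N}t_k\psi_{j_k}(\hat\beta)\Big)^{1/2}\Big|\le2\sqrt{d/s}.$$

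*(b) If $f_0,\dots,f_n\ge0$, then for every $B>0$,*
$$\Big(\mathbb E\sum_{i=1}^n\min\{f_i(\hat\beta),B\pi_i\}\Big)^{1/2}\le\sqrt{\min F}+2\sqrt{Bd/s}.$$

*(c) If $f_i/\pi_i$ is $G$-Lipschitz for $1\le i\le n$, then $F$ has a subgradient at $\hat\beta$ of norm at most $G\big(2\sqrt{\rho(\hat\beta)}+\rho(\hat\beta)\big)$.*

*Proof.* (a) Conditioning on $\hat\beta$, the second expectation equals $\mathbb E\sum_i\pi_i\bar w_i\psi_i(\hat\beta)$. By the triangle inequality in $L^2$, the difference is at most $(\mathbb Eh(\bar w))^{1/2}$.

(b) Apply (a) to $\psi_i=\min\{f_i/(B\pi_i),1\}$, and use $\mathbb EF_\omega(\hat\beta)\le\mathbb EF_\omega(\beta_{\mathbf 1})=\min F$.

(c) If $\hat\beta=\beta_w$, then $g_0+\sum_iw_ig_i=0$ for some $g_i\in\partial f_i(\hat\beta)$. The subgradient $g_0+\sum_ig_i$ of $F$ has norm at most
$$G\sum_i\pi_i|w_i-1|\le G\big(2\sqrt{h(w)}+h(w)\big).$$
Choose $w$ to attain the infimum in (4), which is possible because $h$ has compact sublevel sets. ∎

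## 3 Proof of Theorem 1

We compute the density of a smoothed version of $\hat\beta$ and follow how it changes with $s$.

Fix $\eta>0$. Let $f_i^\eta$ be the convolution of $f_i$ with a smooth probability density supported in the ball of radius $\eta$, and add $\eta\|\beta\|_2^2$ to $f_0^\eta$. Define $F_w^\eta$ from these functions. Let $\gamma$ be independent of the sample, with density
$$\varphi(\gamma)\propto(\eta^2-\|\gamma\|_2^2)_+^2,$$
which is $C^1$ and log-concave. Put
$$\hat\beta_\eta=\operatorname{argmin}_\beta\big(F_\omega^\eta(\beta)-\gamma^{\mathsf T}\beta\big),\qquad \rho_\eta(\beta)=\inf\{h(w):\|\nabla F_w^\eta(\beta)\|_2\le\eta\}.$$
Both $\rho$ and $\rho_\eta$ are lower semicontinuous, hence measurable.

Now fix $\beta$. Let $g_0,A_0$ be the gradient and Hessian of $f_0^\eta$ at $\beta$, and let $g_i,A_i$ be those of $f_i^\eta/\pi_i$. Condition on the indices $J=(j_1,\dots,j_m)$ and on $t\in\mathbb R_+^m$. The map $\nabla F_\omega^\eta$ is a diffeomorphism of $\mathbb R^d$ that sends $\hat\beta_\eta$ to $\gamma$. So the conditional density of $\hat\beta_\eta$ at $\beta$ is
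$$\Psi_J(t)=\varphi\Big(g_0+\sum_kt_kg_{j_k}\Big)\det\Big(A_0+\sum_kt_kA_{j_k}\Big).\tag{5}$$
Define
$$Z_J=\int_{\mathbb R_+^m}\Psi_J(t)e^{-s|t|}dt,\qquad M_{J,k}=\int_{\mathbb R_+^m}t_k\Psi_J(t)e^{-s|t|}dt,\qquad c_J=\frac{e^{-s}s^{2m}}{m!}\prod_k\pi_{j_k},$$
with $Z_\emptyset=\Psi_\emptyset$. Sums over $J$ run over sequences of all lengths $m\ge0$. The unconditional density of $\hat\beta_\eta$ at $\beta$ is
$$q_s(\beta)=\sum_Jc_JZ_J .$$
Whether it is positive does not depend on $s$. Where it is positive, the conditional means of $N$ and $\omega_i$ given $\hat\beta_\eta=\beta$ are
$$\nu=\frac1{q_s}\sum_Jm\,c_JZ_J,\qquad w_i=\frac1{\pi_iq_s}\sum_Jc_J\sum_{k:\,j_k=i}M_{J,k}.\tag{6}$$

The analysis uses one structural condition, which we verify in Section 4:
$$\nu\le2d+s\sum_i\pi_i\sqrt{w_i}.\tag{7}$$

**Lemma 5.** *If $q_s(\beta)>0$ and (7) holds, then*
$$\frac{\partial}{\partial s}\ln q_s(\beta)\le\frac{4d}s-\rho_\eta(\beta).$$

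*Proof.* We have $\Psi_J(t)\le C(1+|t|)^d$ with $C$ independent of $J$, $t$ and $s$. Hence the series for $q_s$ may be differentiated term by term. This gives
$$s\,\partial_s\ln q_s=2\nu-s-s\sum_i\pi_iw_i\le4d-s\sum_i\pi_i\big(1-2\sqrt{w_i}+w_i\big)=4d-s\,h(w).$$

The vector $\nabla F_w^\eta(\beta)=g_0+\sum_i\pi_iw_ig_i$ is a weighted average of vectors $g_0+\sum_kt_kg_{j_k}$ at which $\varphi$ is positive. Its norm is therefore at most $\eta$, and so $h(w)\ge\rho_\eta(\beta)$. ∎

**Lemma 6.** *Along any sequence $\eta\to0$, with the same $\omega$ throughout, almost surely $\hat\beta_\eta\to\hat\beta$ and $\rho(\hat\beta)\le\liminf\rho_\eta(\hat\beta_\eta)$.*

*Proof.* The convex functions minimized by $\hat\beta_\eta$ converge locally uniformly to $F_\omega$, which has a unique minimizer. Hence $\hat\beta_\eta\to\hat\beta$.

Suppose the lower limit is finite. Along a subsequence attaining it, choose weights $w^\eta$ attaining $\rho_\eta(\hat\beta_\eta)$. They are bounded, so we may assume $w^\eta\to w$. By convexity, for every $\beta$,
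$$F^\eta_{w^\eta}(\beta)\ge F^\eta_{w^\eta}(\hat\beta_\eta)-\eta\|\beta-\hat\beta_\eta\|_2 .$$
In the limit, $\hat\beta$ minimizes $F_w$, and $h(w)=\lim h(w^\eta)$. ∎

**Proof of Theorem 1.** (i) Integrating Lemma 5 from $(1-\theta)s$ to $s$ gives, wherever $q_s(\beta)>0$,
$$q_s(\beta)\,e^{\theta s\rho_\eta(\beta)}\le(1-\theta)^{-4d}\,q_{(1-\theta)s}(\beta).$$
The function $q_{(1-\theta)s}$ is a probability density. Integrating over $\beta$ therefore yields $\mathbb Ee^{\theta s\rho_\eta(\hat\beta_\eta)}\le(1-\theta)^{-4d}$. Lemma 6 and Fatou's lemma remove $\eta$. The tail bound is Markov's inequality with $\theta=1/2$, since $8\ln2<6$.

(ii) For each rational $\beta$, take conditional expectations given $\hat\beta$ in $F_\omega(\hat\beta)\le F_\omega(\beta)$. This shows that $\hat\beta$ minimizes $F_{\bar w}$ almost surely.

Let $P$ be the law of $\hat\beta$, and let $P_i(\cdot)=\mathbb E[\omega_i\mathbf 1\{\hat\beta\in\cdot\}]$. Then $P_i$ is a probability measure with density $\bar w_i$ with respect to $P$, so $\mathcal A(P,P_i)=\mathbb E\sqrt{\bar w_i}$. Define $P^\eta$ and $P_i^\eta$ in the same way from $\hat\beta_\eta$. Multiply (7) by $q_s(\beta)$ and integrate. Since $\mathbb EN=s$, we get
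$$\sum_i\pi_i\,\mathcal A(P^\eta,P_i^\eta)\ge1-2d/s .$$
By Lemma 6 and dominated convergence, $P^\eta\to P$ and $P_i^\eta\to P_i$ weakly. Upper semicontinuity gives the same inequality for $P$ and $P_i$. Finally, $\mathbb E\bar w_i=1$, so
$$\mathbb Eh(\bar w)=2-2\sum_i\pi_i\mathbb E\sqrt{\bar w_i}\le4d/s .\qquad∎$$

## 4 Satisfying the Structural Condition

For an exponential variable, the mean times the density at zero equals one. The next lemma shows that a log-concave tilt depending on $r$ linear forms reduces these products by at most $r$ in total.

**Lemma 7.** *Let $\Psi(t)=\psi(Lt)$ on $\mathbb R_+^m$, where $\psi$ is log-concave and $L$ is linear of rank $r$. Suppose $\Psi$ is $C^1$ on the closed orthant, and $\Psi$ and $\nabla\Psi$ grow at most polynomially. Put*
$$Z=\int\Psi e^{-s|t|}dt,\qquad M_k=\int t_k\Psi e^{-s|t|}dt,\qquad D_k=\int_{\{t_k=0\}}\Psi e^{-s|t|}\prod_{l\ne k}dt_l .$$
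*Then $\sum_k\sqrt{M_kD_k}\ge(m-r)Z$.*

*Proof.* We may assume $Z>0$. Let $T$ have density $\Psi e^{-s|t|}/Z$. Write $\bar t=\mathbb ET$ and $a_k=M_kD_k/Z^2$. We show that $a_k\le1$ and $\sum_ka_k\ge m-r$. The lemma follows, because then $\sqrt{a_k}\ge a_k$.

*Step 1: $a_k\le1$.* The density $\kappa_k$ of $T_k$ is log-concave and continuous on $[0,\infty)$, with $\kappa_k(0)=D_k/Z$. Log-concavity gives
$$\kappa_k(0)\kappa_k(u+v)\le\kappa_k(u)\kappa_k(v)\qquad(u,v\ge0).$$
Integrating over $u$ and $v$ yields $a_k=\kappa_k(0)\,\bar t_k\le1$.

*Step 2: a formula for the sum.* Integrate $\partial_k\big[(t_k-\bar t_k)\Psi e^{-s|t|}\big]$ over the orthant. The term from differentiating the exponential vanishes, since $T_k-\bar t_k$ has mean zero. Thus
$$\bar t_kD_k=Z+\int(t_k-\bar t_k)\,\partial_k\Psi\,e^{-s|t|}dt .$$
Summing over $k$ gives
$$\sum_ka_k=m-\frac{I'(0)}Z,\qquad\text{where}\quad I(\epsilon)=\int\Psi\big((1-\epsilon)t+\epsilon\bar t\,\big)e^{-s|t|}dt\tag{8}$$
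and $I'(0)$ is the right derivative.

*Step 3: $I'(0)\le rZ$.* This is trivial if $r=0$. Otherwise, identify the range of $L$ with $\mathbb R^r$. Let $\kappa$ be the density of the image under $L$ of the measure $e^{-s|t|}dt$ on the orthant. It is log-concave by Prékopa's theorem.

All coordinates of $\bar t$ are positive, so $\bar z=L\bar t$ lies in the interior of the support of $\kappa$. Let $\xi$ be a supergradient of $\ln\kappa$ at $\bar z$. The concave function $\ln\kappa(z)-\xi^{\mathsf T}z$ is maximal at $\bar z$. Hence, for $u=(1-\epsilon)z+\epsilon\bar z$,
$$\kappa(z)\le\kappa(u)\,e^{\xi^{\mathsf T}(z-u)},\qquad z-u=\tfrac{\epsilon}{1-\epsilon}(u-\bar z).$$
Changing variables from $z$ to $u$,
$$I(\epsilon)=\int\psi(u)\kappa(z)\,dz\le(1-\epsilon)^{-r}Z\;\mathbb E\exp\Big(\tfrac{\epsilon}{1-\epsilon}\,\xi^{\mathsf T}(LT-\bar z)\Big).$$
The two sides agree at $\epsilon=0$. The vector $LT-\bar z$ has mean zero and exponential tails, so the right side has derivative $rZ$ there. Together with (8), this proves the lemma. ∎

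The determinant in (5) can depend on about $d^2$ linear forms in $t$. We therefore expand it into monomials, each of which depends on at most $d$ coordinates. Write $J\setminus k$ for $J$ with its $k$-th entry removed.

**Lemma 8.** *For every $J$ of length $m$,*
$$\sum_{k=1}^m\sqrt{M_{J,k}\,Z_{J\setminus k}}\ge(m-2d)Z_J .$$

*Proof.* Write each $A_i$ as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula,
$$\det\Big(A_0+\sum_kt_kA_{j_k}\Big)=\sum_\alpha b_\alpha t^\alpha,$$
where $b_\alpha\ge0$ and each monomial has degree at most $d$.

The function $b_\alpha t^\alpha\varphi(g_0+\sum_kt_kg_{j_k})$ is a log-concave function of at most $2d$ linear forms. These are the $d$ coordinates of $\sum_kt_kg_{j_k}$ and the variables that occur in $t^\alpha$. So Lemma 7 applies to it with $r\le2d$. Denote its integrals by $Z^\alpha,M_k^\alpha,D_k^\alpha$.

Summed over $\alpha$, these give $Z_J$, $M_{J,k}$ and $Z_{J\setminus k}$ respectively. The last identity holds because setting $t_k=0$ in (5) gives $\Psi_{J\setminus k}$. By Cauchy–Schwarz,
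$$\sum_k\sqrt{M_{J,k}Z_{J\setminus k}}\ge\sum_\alpha\sum_k\sqrt{M_k^\alpha D_k^\alpha}\ge(m-2d)\sum_\alpha Z^\alpha .\qquad∎$$

**Proof of (7).** Fix $i$. A pair $(J,k)$ with $j_k=i$ is obtained by inserting $i$ into one of $m$ positions in $J'=J\setminus k$. Moreover $c_J=s^2\pi_ic_{J'}/m$. Therefore
$$\sum_Jc_J\sum_{k:\,j_k=i}Z_{J\setminus k}=s^2\pi_i\,q_s .\tag{9}$$
Multiply Lemma 8 by $c_J$, sum over $J$, and group the terms by the value of $j_k$. Cauchy–Schwarz, (6) and (9) give
$$(\nu-2d)\,q_s\le\sum_i\sqrt{\pi_iw_iq_s}\;\sqrt{s^2\pi_iq_s}=s\,q_s\sum_i\pi_i\sqrt{w_i}.\qquad∎$$

This completes the proof of Theorem 1.

**Proof of Theorem 2.** Smooth as in Section 3, with $\phi_k$ in place of $f_k/\pi_k$, $s=1$ and $J=(1,\dots,m)$. As functions of $\beta$, the quantities $Z_{J\setminus k}$ and $M_{J,k}$ are the densities of the smoothed $P_k^-$ and $P_k^+$. For the second, note that a sum of two standard exponentials has density $te^{-t}$. Integrating Lemma 8 over $\beta$ shows that the affinities sum to at least $m-2d$. Let $\eta\to0$ and use upper semicontinuity. ∎

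### 4.1 Sample Complexity

Let $\Delta$ be any measurable pseudometric on $\mathbb R^d$. For a bound of the form (3), take $\Delta(\beta,\beta')=\|p(\beta)-p(\beta')\|_2/\|y-p^*\|_2$. Define
$$r_\varepsilon=\inf\{h(w):\Delta(\beta_w,\beta_{\mathbf 1})>\varepsilon\},$$
the smallest reweighting that moves the solution by more than $\varepsilon$. This is the inverse of a Hellinger modulus in the sense of Donoho and Liu [24].

For the lower bound, consider the data set in which row $i$ has multiplicity $w_i$, so that its solution is $\beta_w$. Sampling it produces independent counts $N_i\sim\mathrm{Poisson}(s\pi_iw_i)$. An estimator sees these counts and may know all the $f_i$, but does not know $w$.

**Corollary 9.**

*(a) If $s>(6d+2\ln(1/\delta))/r_\varepsilon$, then $\Delta(\hat\beta,\beta_{\mathbf 1})\le\varepsilon$ with probability at least $1-\delta$.*

*(b) If $s<1/(4r_\varepsilon)$, there is a $w$ such that every estimator has error above $\varepsilon/2$ with probability at least $1/4$, under multiplicities $\mathbf 1$ or under multiplicities $w$.*

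*Proof.* Part (a) follows from Theorem 1(i), since $\rho(\hat\beta)<r_\varepsilon$ implies $\Delta(\hat\beta,\beta_{\mathbf 1})\le\varepsilon$.

For (b), choose $w$ with $s\,h(w)\le1/4$ and $\Delta(\beta_w,\beta_{\mathbf 1})>\varepsilon$. The two laws of the counts have affinity $e^{-sh(w)/2}$. Their total variation distance is therefore at most $\sqrt{1-e^{-sh(w)}}\le1/2$. No output is within $\varepsilon/2$ of both solutions, so the two failure probabilities sum to at least $1/2$. ∎

Algorithm 2 does not use $\Delta$, so this holds for all error metrics with the same algorithm.

**Running Time.** Algorithm 2 solves one weighted problem with $s$ rows in expectation. In Corollary 3, constant-factor approximations to the leverage scores change only the constants. They can be computed in time $O(\operatorname{nnz}(X)\log n)+\operatorname{poly}(d,\log n)$ [25].

## 5 Limits of the Guarantee

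We first show that the forward bound (3) cannot hold on all data sets.

**Proposition 10.** *For $d=1$ and every sufficiently large $n$ divisible by $8$, there is an $X$ with the following property. Any algorithm that achieves (3) with $\varepsilon=1/12$ and probability $2/3$, whenever the MLE exists, reads at least $n/6$ labels in expectation on some input.*

*Proof.* Let $n/2$ rows equal $1$, with three quarters of them labelled $1$. Let the other $n/2$ rows equal $n$, all labelled $1$. Call this response $y$, and let $y^{(j)}$ flip the label of the large row $j$. The MLE exists in each case, since the small rows carry both labels. Equation (2) reads
$$\frac n2\Big(\frac34-\sigma(\beta)\Big)+\frac{n^2}2\sigma(-n\beta)=\begin{cases}0&\text{for }y,\\ n&\text{for }y^{(j)}.\end{cases}$$
For $y$ this forces $\sigma(\beta)>3/4$. For $y^{(j)}$ it forces $\sigma(-n\beta)>1/n$, and so $\beta<(\ln n)/n$.

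The two vectors of estimated probabilities are thus at distance at least $(1/4-o(1))\sqrt{n/2}>\sqrt n/6$. Both residual norms are at most $\sqrt n$, so no output is valid for both inputs. On input $y$, the algorithm must therefore read each of the $n/2$ large labels with probability at least $1/3$. ∎

Next, the random multipliers cannot be dropped from Theorem 1. The construction lets the minimizer encode the sample, in the spirit of Feldman [26].

**Proposition 11.** *Let $d=2$ and $\pi_i=1/n$, and replace every $t_k$ by $1/s$. There are a ridge $f_0$ and convex $f_i$, with each $nf_i$ being $3$-Lipschitz, such that the following holds. Whenever the sample consists of between $1$ and $n/100$ indices with no repeats, $\rho(\hat\beta)\ge1/2$ and every subgradient of $F$ at $\hat\beta$ has norm at least $1/2$.*

*Proof.* Choose $a_1,\dots,a_n\in(0,1)$ linearly independent over $\mathbb Q$, and put $v_i=(1,a_i)/5$. For nonempty $K\subseteq\{1,\dots,n\}$, let $u_K$ be the unit vector along $\sum_{i\in K}v_i$. These vectors are distinct, so there is $0<\zeta<1$ with $u_K^{\mathsf T}u_{K'}<\zeta$ whenever $K\ne K'$. Let $f_0=\|\beta\|_2^2/(20s)$ and
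$$nf_i(\beta)=-v_i^{\mathsf T}\beta+(\|\beta\|_2-1)_++\max_{K\not\ni i}\,(u_K^{\mathsf T}\beta-\zeta)_+ .$$

Suppose the sample is $K$. Without the last term, the sampled objective has unique minimizer $u_K$. For $i\in K$ the last term is nonnegative and vanishes near $u_K$. Hence $\hat\beta=u_K$.

At $u_K$, the derivative of $nf_i$ in the direction $-u_K$ is at most $1/3$ for $i\in K$ and at most $-2/3$ for $i\notin K$. That of $f_0$ is negative. So the derivative of $F$ is below $-1/2$, which proves the claim about subgradients.

If $u_K$ minimizes $F_w$, the same derivatives force $x\ge\sqrt2\,x'$, where
$$x=\Big(\frac1n\sum_{i\in K}w_i\Big)^{1/2},\qquad x'=\Big(\frac1n\sum_{i\notin K}w_i\Big)^{1/2}.$$
With $\alpha=|K|/n\le1/100$, it follows that
$$h(w)\ge(x-\sqrt\alpha)^2+(x'-\sqrt{1-\alpha})^2\ge\tfrac13\big(\sqrt{2(1-\alpha)}-\sqrt\alpha\big)^2>\tfrac12 .\qquad∎$$

**Remark (the rate is optimal).** Consider unregularized logistic regression in which $X$ consists of the indicators of $d$ equal groups, with $\pi$ uniform. If $\beta$ minimizes $F_w$, then in each group of positive weight, $p(\beta)$ is the weighted label frequency $p'$. Let $p$ be the unweighted frequency. The mean of $(\sqrt{w_i}-1)^2$ over the group is at least
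$$1-\Big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Big)^2\ge(p-p')^2 .$$
In a group of zero weight that mean is one. Hence $\rho(\beta)\ge\|p(\beta)-p^*\|_2^2/n$. A small backward error thus requires estimating $d$ coin biases from $s$ labels. For $s\ge d$ and large $n$, this has the standard minimax mean squared error $\Omega(d/s)$, whatever the algorithm.

## 6 Conclusion and Future Work

A sample of $O(d/\varepsilon^2)$ rows cannot always reproduce the full-data probabilities of logistic regression. With exponential multipliers, it does with high probability solve exactly a problem within Hellinger distance $\varepsilon$ of the given one. This needs nothing beyond convexity.

Three questions remain. We do not know whether the multipliers can be dropped for the logistic loss, since Proposition 11 uses other losses. We have not determined the best constant in the exponent $4d$. Finally, for strongly regularized problems with $d\gg n$, it would be useful to replace $d$ by an effective dimension.

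## Appendix A: Proof of Corollary 3

Put $e=y-\hat p$ and $W=\operatorname{diag}(\bar w)$. Since $e$ is a function of $\hat\beta$, we have $R_S^2=\mathbb E\|W^{1/2}e\|_2^2$. Since $|e_i|\le1$ and $\pi_i\ge1/(2n)$, Theorem 1(ii) gives
$$\mathbb E\|(I-W^{1/2})e\|_2^2\le2n\,\mathbb Eh(\bar w)\le8nd/s .\tag{10}$$
Part (a) follows from the triangle inequality in $L^2$.

The optimality condition for $F_{\bar w}$ is $U^{\mathsf T}We=\lambda U^{\mathsf T}X\hat\beta$. By (2), $U^{\mathsf T}(p^*-\hat p)=U^{\mathsf T}e$. Hence
$$\|U^{\mathsf T}(\hat p-p^*)\|_2\le\|U^{\mathsf T}(I-W)e\|_2+\lambda\|X\hat\beta\|_2 .\tag{11}$$
Because $\frac\lambda2\|X\hat\beta\|_2^2\le F_\omega(0)=\ln2\sum_i\omega_i$, the last term has expectation at most $\sqrt{2\lambda n}$.

*Part (c).* Factor $I-W=(I+W^{1/2})(I-W^{1/2})$. By Cauchy–Schwarz and $\tau_i\le2d\pi_i$,
$$\|U^{\mathsf T}(I-W)e\|_2\le\sum_i\sqrt{\tau_i}\,|1-\bar w_i|\,|e_i|\le\sqrt{2d\,h(\bar w)}\,\big(\|e\|_2+\|W^{1/2}e\|_2\big).$$
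Take expectations, apply Cauchy–Schwarz again, and substitute in (11).

*Part (b).* We use the following bound [27, Theorem 3.6.1]. For independent symmetric random matrices $Y_i$ and $\theta>0$,
$$\mathbb E\lambda_{\max}\Big(\sum_iY_i\Big)\le\theta^{-1}\ln\operatorname{tr}\exp\Big(\sum_i\ln\mathbb Ee^{\theta Y_i}\Big).$$
Take $Y_i=\omega_iU_{i*}^{\mathsf T}U_{i*}$ and $\theta=s/(4d)$. For $a<s\pi_i$ we have $\ln\mathbb Ee^{a\omega_i}=a/(1-a/(s\pi_i))$. Also $\theta\tau_i\le s\pi_i/2$. Therefore $\ln\mathbb Ee^{\theta Y_i}\preceq2\theta\,U_{i*}^{\mathsf T}U_{i*}$. By conditional Jensen,
$$\mathbb E\|U^{\mathsf T}WU\|_2\le\mathbb E\|U^{\mathsf T}S^{\mathsf T}SU\|_2\le2+\frac{4d\ln d}s\le4 .$$
The same factorization of $I-W$ gives
$$\|U^{\mathsf T}(I-W)e\|_2\le\big(1+\|U^{\mathsf T}WU\|_2^{1/2}\big)\,\|(I-W^{1/2})e\|_2 .$$
By Cauchy–Schwarz and (10), this has expectation at most $3\sqrt{8nd/s}$. Since $\lambda\le1/s$, the expectation of (11) is at most $(3\sqrt8+\sqrt2)\sqrt{nd/s}\le10\sqrt{nd/s}$. ∎
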